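# Online Regression with Abstention under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that may abstain can protect itself against adversarial points inserted into an i.i.d. stream. The existing theory of this model concerns classification, and it does not determine what is possible when the law of the clean points is unknown. We study regression with bounded heteroskedastic noise over an arbitrary function class and find three regimes. If the law is known, an abstention rule based on a counting test attains the i.i.d. minimax rate for every class, up to logarithms. For fat-shattering dimension of order $\gamma^{-p}$, this rate is $T^{p/(p+2)}$. If the law is unknown and the injections are fixed in advance, the same test attains $T^{(p+2)/(p+4)}$, which is optimal up to logarithms. If the law is unknown and the injections are adaptive, a class of VC dimension at most two forces linear risk, even without noise. This answers a question of Goel, Hanneke, Moran and Shetty in the negative.

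**Keywords:** online regression, abstention, adversarial injections, minimax rates, fat-shattering dimension

## 1. Introduction

A deployed predictor often receives ordinary inputs mixed with inputs designed to mislead it. Without assumptions on the stream, even thresholds on the line cannot be learned. One remedy is to let the predictor decline suspicious inputs, and to charge it for doing so only when the input was ordinary. We determine how much this remedy achieves in nonparametric regression.

**Related Works.** The reject option goes back to Chow (1970). Zaoui et al. (2020) studied it for i.i.d. regression, and Goldwasser et al. (2020) used it against arbitrary test examples. The sequential model with injections is due to Goel et al. (2023). For noiseless classification with VC dimension $d$ and a known law of the clean points, they bounded the number of errors by $O(d^2\log T)$. For an unknown law, they treated classes of VC dimension one and rectangles, and asked whether every VC class is learnable.

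Edelman and Goel (2026) proved a lower bound of order $\sqrt T$ for an unknown law, together with upper bounds for further structured classes. Yu and Blanchard (2026) obtained sublinear error for all VC classes against oblivious adversaries, with a polynomial gap to their lower bound. Their guarantee against adaptive adversaries needs an additional structural condition. Noisy and agnostic labels were considered by Heinzler (2025) and Montasser (2026). We are not aware of rates for general real-valued classes in this model.

**Setup.** The learner sees $T$ covariates in turn. Each is either drawn from a law $\mu$ or chosen by an adversary, and the learner is never told which. All responses have conditional mean $f(X_t)$, where $f$ belongs to a known class $\mathcal F$. The learner pays the squared error of every prediction, and pays one for every abstention on a point drawn from $\mu$.

Our **contributions** concern three scenarios.

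- When $\mu$ is known, we show that injections cost only logarithmic factors, for every class. For VC classes the bound is $O(d\log T)$, and it allows noise.
- When $\mu$ is unknown and the adversary is oblivious, we find the optimal worst-case trade-off between error and abstention, up to logarithms.
- When $\mu$ is unknown and the adversary is adaptive, we construct an unlearnable class of VC dimension at most two.

Section 2 defines the game and Section 3 describes the procedure. Section 4 states and discusses the results, and Section 5 lists the remaining questions. Complete proofs are in the appendices.

## 2. Regression on a Stream with Injections

Fix a horizon $T\ge2$ and a nonempty class $\mathcal F$ of functions $\mathcal X\to[0,1]$. Knowing the learner's algorithm, the adversary selects a law $\mu$ on $\mathcal X$ and a target $f\in\mathcal F$. Round $t$ has three steps.

1. The adversary secretly declares the round *clean* or *injected*. In a clean round, $X_t$ is a fresh draw from $\mu$. In an injected round, the adversary chooses $X_t$.
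2. The learner sees $X_t$. It either abstains ($\alpha_t=1$) or predicts a value $\hat y_t\in[0,1]$ ($\alpha_t=0$).
3. The response $Y_t$ is revealed.

**Model 1.** Given everything that precedes it, $Y_t$ has law $\nu(\cdot\mid X_t)$, supported on $[-1,2]$ and with mean $f(X_t)$. The adversary chooses the unknown kernel $\nu$ together with $f$.

The risk is the sum of
$$
\mathrm{Err}=\mathbb E\sum_{t:\,\alpha_t=0}\bigl(\hat y_t-f(X_t)\bigr)^2
\qquad\text{and}\qquad
\mathrm{Abs}=\mathbb E\sum_{t\text{ clean}}\alpha_t .
$$
It never exceeds $T$. Noiseless classification is a special case: rounding $\hat y_t$ gives at most $4\,\mathrm{Err}$ expected mistakes.

An *adaptive* adversary sees all past covariates, responses and outputs, but not the internal randomness of the learner. An *oblivious* adversary fixes the injected rounds and points before the game. We consider three minimax risks:

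- $\mathcal R^{\rm kn}_T(\mathcal F)$, where the learner knows $\mu$ and the adversary is adaptive;
- $\mathcal R^{\rm obl}_T(\mathcal F)$, where $\mu$ is unknown and the adversary is oblivious;
- $\mathcal R^{\rm ad}_T(\mathcal F)$, where $\mu$ is unknown and the adversary is adaptive.

We assume that the sets and selections below are measurable. This can always be arranged if $\mathcal X$ is countable, or if $\mathcal F$ is a countable family of measurable functions.

## 3. Abstention via Counting of Ambiguous Sets

Let $N(\gamma,n)$ be the least $N$ such that the restriction of $\mathcal F$ to any $n$ points can be covered by $N$ closed sup-norm balls of radius $\gamma\ge0$. Two functions that are close on a large sample are close at most fresh points. An adversary, however, can keep presenting points at which they differ. The test below limits the number of such points that are accepted, simultaneously for all pairs of functions.

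### 3.1. Construction of the Test

Take $n$ *reference points*. Using independent fair coins, assign each one to the set $W$ of *anchors* or to the *pool* $U$. All points carry indices, so repeated values count as different elements.

A finite set of points $A$ is *ambiguous* if there are $g,g'\in\mathcal F$ with
$$
|g-g'|\le2\gamma\ \text{ at every anchor},\qquad |g-g'|>6\gamma\ \text{ at every point of }A. \tag{1}
$$
The empty set is ambiguous, and so is every subset of an ambiguous set. Let $Z(Q)\ge1$ be the number of ambiguous subsets of $Q$. The pool has few of them, however the reference points were produced.

**Proposition 1.** For any $n$ reference points, $\mathbb E\,Z(U)\le N(\gamma,n)^2$, where the expectation is over the coins.

Let $R(A)$ be the set of $x\in\mathcal X$ such that $A$, together with a new point at $x$, is ambiguous. The test statistic is
$$
\tau_Q(x)=\frac{\#\{A\subseteq Q:\ x\in R(A)\}}{Z(Q)} .
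$$
Adding a point at $x$ to $Q$ multiplies $Z(Q)$ by exactly $1+\tau_Q(x)$. We predict only when this factor is close to one.

### 3.2. Abstention Algorithm

Cover the restriction of $\mathcal F$ to $W$ by at most $N(\gamma,n)$ balls of radius $\gamma$, and choose one function of $\mathcal F$ in each ball that contains one. Call the chosen functions *centers*. They depend only on the anchors, and every function of $\mathcal F$ is within $2\gamma$ of some center on $W$.

> **Algorithm 1: One run of at most $B$ rounds**
>
> **Input:** $n$ reference points, a scale $\gamma$, and a number $H\ge1+\ln N(\gamma,n)$.
>
> 1. Split the reference points into $W$ and $U$. Set $Q=U$, and give each center weight one.
> 2. In round $t$, abstain if $\tau_Q(X_t)>H/B$.
> 3. Otherwise, predict the weighted mean of the centers at $X_t$ and add $X_t$ to $Q$. After seeing $Y_t$, multiply the weight of each center $g$ by $\exp\{-(g(X_t)-Y_t)^2/8\}$.

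If $\mu$ is known, we draw $T^3$ reference points from it privately and make one run with $B=T$. If $\mu$ is unknown, we cut the stream into blocks of length $B$ and make a new run on each block. The reference points of that run are all earlier covariates, including the injected ones.

## 4. Theoretical Guarantees

Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some $g\in\mathcal F$ satisfies $\sigma_i(g(x_i)-r_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\gamma)$ be the supremum of such $d$, and put
$$
\rho_T=\inf_{\gamma>0}\{\gamma^2T+\mathrm{fat}(\gamma)\}.
$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Appendix A gives the upper bounds with explicit constants.

**Theorem 2.** Under Model 1, the following statements hold.

1. For every class,
$$
\rho_T/\ln T\ \lesssim\ 1+\mathcal R^{\rm kn}_T(\mathcal F)\ \lesssim\ (1+\rho_T)\ln^2T .
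$$
The lower bound holds even without injections.

2. For every class,
$$
\mathcal R^{\rm obl}_T(\mathcal F)\lesssim\inf_{\gamma>0}\Bigl\{\gamma^2T+\sqrt{T(1+\mathrm{fat}(\gamma))}\,\ln^2T\Bigr\}.
$$
For each $d\ge1$, some class with $\mathrm{fat}\le d$ at all scales has $\mathcal R^{\rm obl}_T\gtrsim\sqrt{dT}$ for all $T\ge d$. For each $p>0$, some class with $\mathrm{fat}(\gamma)\le\gamma^{-p}$ has $\mathcal R^{\rm obl}_T\ge c_pT^{(p+2)/(p+4)}$ for all large $T$, where $c_p>0$.

3. Some class of $\{0,1\}$-valued functions on a countable set has VC dimension at most two and satisfies $\mathcal R^{\rm ad}_T\ge T/16$ for every $T$. This holds with $Y_t=f(X_t)$. It remains true if both players are first shown an i.i.d. sample from $\mu$ of any prescribed size.

Table 1 collects the resulting rates.

| Scenario | $\mathrm{fat}\le d$, with $2\le d\le T$ | $\mathrm{fat}(\gamma)=O(\gamma^{-p})$ |
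|---|---|---|
| known law, adaptive adversary | $d$ | $T^{p/(p+2)}$ |
| unknown law, oblivious adversary | $\sqrt{dT}$ | $T^{(p+2)/(p+4)}$ |
| unknown law, adaptive adversary | $T$ | $T$ |

*Table 1: Minimax risk for the worst class of a given complexity, up to logarithmic factors.*

In each of the first two scenarios, finite fat-shattering dimension at every scale gives sublinear risk. The first rate is that of i.i.d. regression, class by class. The second is polynomially slower, because a block of injections can imitate an entire clean sample.

The second rate comes from a trade-off. When $\mathrm{fat}\le d$, the procedure has $\mathrm{Abs}=\tilde O(B)$ and $\mathrm{Err}=\tilde O(dT/B)$. Appendix D shows that this is optimal, up to logarithms, for every $d\le B\le T$.

Parts 1 and 3 together show what the learner needs to know about $\mu$. A polynomial number of unlabeled points suffices if they are hidden from the adversary, while no number of public points suffices. In noiseless classification, the dimension in part 3 cannot be lowered, since classes of VC dimension one are learnable (Goel et al., 2023).

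### 4.1. Sketch of the Proof

During a run, $Z(Q)$ grows by a factor of at most $e^H$. The accepted points at which the target is far from its center form an ambiguous set, so there are at most $\log_2Z(Q)$ of them. This bounds the error.

To bound abstention, choose an ambiguous subset $A$ of $Q$ uniformly at random. By double counting, the average number of pool points that extend $A$ is at most the average size of $A$. Given the anchors, the region $R(A)$ is determined by the few points of $A$. A compression argument therefore converts its small empirical mass into small $\mu$-mass.

Potentials that count tuples were used in this model by Goel et al. (2023) and Edelman and Goel (2026). Aggregation over a cover built for a reference law is familiar from smoothed online learning (Haghtalab et al., 2021). Our analysis also uses the symmetrization of Vapnik and Chervonenkis (1971) and the compression argument of Littlestone and Warmuth (1986).

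For part 3, we build an algebra in which each injected point looks clean relative to the past. Together with any later point, however, it determines all earlier injections. The second property keeps the VC dimension small. A Ramsey theorem then provides a copy of the algebra on which the learner cannot usefully distinguish the two kinds of points. The device of making a learner homogeneous by Ramsey theory appears, for example, in Alon et al. (2019).

## 5. Conclusion

Abstention restores the i.i.d. regression rate when the learner has a private sample from the clean law. Without one, oblivious injections change the exponent, and adaptive injections can prevent learning altogether. Our procedure enumerates subsets, and we make no claim of computational efficiency. The exact logarithmic factors remain open, as does a description of the individual classes that are learnable in the third scenario.

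## Appendix A. Full Statement of the Upper Bounds

**Theorem 3.** Let $\gamma\ge0$.

(a) With $T^3$ private reference points from $\mu$ and $H=1+\ln N(\gamma,T^3)$, the single run satisfies, against every adaptive adversary,
$$
\mathrm{Err}\le36\gamma^2T+13H,\qquad \mathrm{Abs}\le360 .
$$

(b) With $1\le B\le T$ and $H=1+\ln N(\gamma,T)$, the block procedure satisfies, against every oblivious adversary,
$$
\mathrm{Err}\le36\gamma^2T+13H\lceil T/B\rceil,\qquad \mathrm{Abs}\le B+180B(1+\ln T)\ln T .
$$

For a binary class of VC dimension $d\ge1$, Sauer's lemma gives $N(0,n)\le(n+1)^d$. Thus one may take $\gamma=0$ and $H\lesssim d\ln T$.

## Appendix B. Analysis of One Run

### B.1. Notation

Let $Q_t$ be the set $Q$ at the start of round $t$, and put
$$
\Gamma_t=\{x:\tau_{Q_t}(x)>H/B\},\qquad L=\log_2\bigl(e^HZ(U)\bigr).
$$
Thus $\Gamma_t$ is the rejection region. Each accepted point multiplies $Z(Q)$ by at most $1+H/B$, so $Z(Q)\le2^L$ throughout the run. An ambiguous set $A$ has $2^{|A|}$ ambiguous subsets. Hence, at all times,
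$$
|A|\le L\quad\text{for every ambiguous }A\subseteq Q. \tag{2}
$$

### B.2. Proof of Proposition 1

Before tossing the coins, fix a set $V\subset\mathbb R^n$ of at most $N(\gamma,n)$ vectors that covers $\mathcal F$ on the reference points at radius $\gamma$. For $v,v'\in V$, let
$$
I(v,v')=\{i:|v_i-v'_i|>4\gamma\}.
$$
Suppose that $g,g'$ satisfy (1) for some $A\subseteq U$, and that $v,v'$ approximate them. Then $|v_i-v_i'|\le4\gamma$ on $W$ and $|v_i-v'_i|>4\gamma$ on $A$. Thus $A\subseteq I(v,v')\subseteq U$, and
$$
Z(U)\le\sum_{v,v'\in V}2^{|I(v,v')|}\,\mathbf 1\{I(v,v')\subseteq U\}.
$$
Each summand has expectation one. ∎

The coins are independent of the reference points, so Jensen's inequality gives
$$
\mathbb E L\le3H/\ln2\le5H. \tag{3}
$$

### B.3. Error on the accepted points

**Lemma 4.** A run of $\ell\le B$ rounds contributes at most $36\gamma^2\ell+13H$ to $\mathrm{Err}$.

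*Proof.* Let $S$ be the set of accepted rounds. At the start of the run, fix a center $g$ within $2\gamma$ of $f$ on $W$. The accepted points with $|g-f|>6\gamma$ form an ambiguous set. By (2),
$$
\sum_{t\in S}\bigl(g(X_t)-f(X_t)\bigr)^2\le36\gamma^2\ell+L .
$$
For $y\in[-1,2]$, the map $a\mapsto e^{-(a-y)^2/8}$ is concave on $[0,1]$. In an accepted round, the total weight is therefore multiplied by at most $e^{-(\hat y_t-Y_t)^2/8}$. Comparing the final total weight with the weight of $g$ gives the standard bound (Cesa-Bianchi and Lugosi, 2006)
$$
\sum_{t\in S}\bigl[(\hat y_t-Y_t)^2-(g(X_t)-Y_t)^2\bigr]\le8\ln N(\gamma,n)\le8H .
$$
The quantities $\alpha_t$, $\hat y_t$ and $g(X_t)$ are determined before $Y_t$ is drawn. Hence the expectation of the left side does not change when $Y_t$ is replaced by $f(X_t)$. Add the two bounds and use (3). ∎

### B.4. Mass of the rejection region

**Lemma 5.** Suppose that $n_c\ge1$ reference points, with nonrandom indices, are designated clean. Let $m\ge2$ bound the number of reference points plus the number of rounds in the run. Suppose there is a $\sigma$-field $\mathcal G$ such that:

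- the coins, the anchors and the non-clean pool points are $\mathcal G$-measurable;
- given $\mathcal G$, the clean pool points are i.i.d. with law $\mu$;
- the covariate sequence of the run is always one of $J$ candidate sequences, each $\mathcal G$-measurable.

Then, in every round of the run,
$$
\mathbb E\,\mu(\Gamma_t)\le\frac{180\,B\ln(Jm)}{n_c}.
$$

*Proof.* Let $k$ be the number of clean pool points. It is a function of the coins.

*Step 1: a bound for all sets.* Fix a candidate sequence and a set $A$ of indices of pool points and rounds. Let $c(A)$ be the number of clean pool points outside $A$ that lie in $R(A)$.

Condition on $\mathcal G$ and on the points of $A$. Then $R(A)$ is fixed, and at least $k-|A|$ clean pool points remain i.i.d. The conditional expectation of $2^{-c(A)}$ is therefore at most $\exp\{-k\mu(R(A))/2+|A|/2\}$. Define
$$
\Xi=\frac1J\sum_{\text{candidates}}\ \sum_A m^{-|A|}\,2^{-c(A)}\exp\Bigl\{\frac{k\mu(R(A))-|A|}{2}\Bigr\}.
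$$
It follows that $\mathbb E[\Xi\mid\mathcal G]\le(1+1/m)^m\le e$, and so $\mathbb E[\ln\Xi\mid\mathcal G]\le1$. Every term of the double sum is at most $J\Xi$. Thus, for the actual sequence and all $A\subseteq Q_t$,
$$
\frac k2\,\mu(R(A))\le\ln(J\Xi)+|A|\Bigl(\ln m+\frac12\Bigr)+c(A)\ln2. \tag{4}
$$

*Step 2: double counting.* Write $\langle\cdot\rangle$ for the average over the ambiguous subsets $A$ of $Q_t$. If a point $u$ is counted by $c(A)$, then $A\cup\{u\}$ is an ambiguous subset of $Q_t$. The map $(A,u)\mapsto(A\cup\{u\},u)$ is injective, so
$$
\langle c(A)\rangle\le\langle|A|\rangle\le L .
$$
Also $\int\tau_{Q_t}\,d\mu=\langle\mu(R(A))\rangle$. For $k\ge1$, Markov's inequality and (4) give
$$
\mu(\Gamma_t)\le\frac{2B}{Hk}\bigl[\ln(J\Xi)+L(\ln m+2)\bigr].
$$

*Step 3: expectation.* The variable $k$ is binomial with parameters $n_c$ and $1/2$. Chebyshev's inequality gives $\mathbb P(k<n_c/4)\le4/n_c$. On the complementary event, take the conditional expectation of the last display given $\mathcal G$, and bound $1/k$ by $4/n_c$. By (3) and $H\ge1$,
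$$
\mathbb E\,\mu(\Gamma_t)\le\frac4{n_c}+\frac{8B}{Hn_c}\bigl[1+\ln J+5H(\ln m+2)\bigr]
\le\frac B{n_c}\bigl(92+8\ln J+40\ln m\bigr).
$$
Since $92\le140\ln m$, the claim follows. ∎

## Appendix C. Proof of the Upper Bounds

**Proof of Theorem 3.** Both error bounds follow from Lemma 4. A clean covariate is a fresh draw from $\mu$, so round $t$ contributes at most $\mathbb E\,\mu(\Gamma_t)$ to $\mathrm{Abs}$.

(a) Generate in advance the adversary's random seed, a draw from $\mu$ for each round (used if that round is clean), and independent uniform variables that produce the responses. Let $\mathcal G$ be generated by these variables, the coins and the anchors. Given $\mathcal G$, the pool points are i.i.d. with law $\mu$.

The pool affects the learner's outputs only through the bits $\alpha_1,\dots,\alpha_T$. If we force these bits to take prescribed values, the whole interaction becomes $\mathcal G$-measurable. This gives $J=2^T$ candidate sequences, one of which is the actual sequence.

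Apply Lemma 5 with $n_c=T^3$, $B=T$ and $m=T^3+T$. Since $\ln(Jm)\le2T$, each round contributes at most $360/T$.

(b) Fix a block. The adversary is oblivious, so the clean pool points are independent of all other covariates. Let $\mathcal G$ be generated by the coins of the block and those other covariates. Lemma 5 applies with $J=1$ and $m=T$.

At least $i-B$ clean rounds precede the block that contains the $i$-th clean round. Therefore
$$
\mathrm{Abs}\le B+\sum_{i=B+1}^T\frac{180B\ln T}{i-B}\le B+180B(1+\ln T)\ln T. \qquad ∎
$$

**Upper bounds in Theorem 2.** Alon et al. (1997) proved that, for $0<\gamma\le1$ and $n\ge1$,
$$
\ln N(\gamma,n)\lesssim\bigl(1+\mathrm{fat}(\gamma/4)\bigr)\ln^2(2n/\gamma).
$$
Given $\gamma$, run the algorithm at scale $\gamma'=4\max\{\gamma,T^{-1/2}\}$. If $\gamma'>1$, the trivial bound $T$ suffices. Otherwise $H\lesssim(1+\mathrm{fat}(\gamma))\ln^2T$ in both parts of Theorem 3. Part (a) then gives the upper bound in part 1.

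For part 2, take $B=\lceil\sqrt{TH}/\ln T\rceil$. If $B\le T$, the risk is $\lesssim\gamma'^2T+\sqrt{TH}\ln T$, as required. If $B>T$, the trivial bound suffices again. ∎

## Appendix D. Lower Bounds in Parts 1 and 2

In this appendix, $Y_t\in\{-1,2\}$ equals $2$ with probability $(1+f(X_t))/3$. This probability lies in $[1/3,2/3]$. Hence the Kullback–Leibler divergence between responses with means $a$ and $b$ is at most $(a-b)^2/2$.

### D.1. Known law

We use the local packing argument of Yang and Barron (1999). We may assume $\rho_T\ge2$. Set $\gamma=\sqrt{\rho_T/(2T)}$, which lies in $[T^{-1/2},1]$. By the definition of $\rho_T$, we have $\mathrm{fat}(\gamma)\ge\rho_T/2$.

Let $\mu$ be uniform on a $\gamma$-shattered set of size $d=\lceil\rho_T/2\rceil$, and let all rounds be clean. Replacing an abstention by any prediction cannot increase the loss. So round $t$ costs at least the squared $L^2(\mu)$ risk of an estimator based on $t-1$ observations.

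Let $P(\varepsilon)$ be the largest size of a subset of $\mathcal F$ with pairwise $L^2(\mu)$ distances at least $\varepsilon$. The Varshamov–Gilbert bound gives at least $e^{d/8}$ sign vectors with pairwise Hamming distances at least $d/4$. Hence $P(\gamma)\ge e^{d/8}$.

For $K=\lfloor\log_2(1/\gamma)\rfloor+1\lesssim\ln T$, we have $P(2^K\gamma)=1$. So some $\varepsilon\ge\gamma$ satisfies $P(\varepsilon)/P(2\varepsilon)\ge e^{d/(8K)}$. A maximal packing is also a cover. Consequently, some ball of radius $2\varepsilon$ centered in $\mathcal F$ contains $M\ge e^{d/(8K)}$ functions at pairwise distances at least $\varepsilon$.

If $\ln M<3$, then $\rho_T\lesssim\ln T$ and there is nothing to prove. Otherwise, draw $f$ uniformly from these $M$ functions. The first $t-1$ observations carry at most $2(t-1)\varepsilon^2$ nats of information about $f$.

When $t-1\le\ln M/(4\varepsilon^2)$, Fano's inequality shows that every rule for identifying $f$ fails with probability at least $1/4$. Such a round costs at least $\varepsilon^2/16$. The risk is therefore at least
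$$
\min\{T\gamma^2/16,\ (\ln M)/64\}\gtrsim\rho_T/\ln T. \qquad ∎
$$

### D.2. Unknown law and oblivious injections

As in the classification lower bounds of Edelman and Goel (2026) and Yu and Blanchard (2026), we hide one clean block among injected imitations.

For $0<\gamma\le1/2$, let $\mathcal F_{d,\gamma}$ consist of the functions
$$
f_w(i,u)=2\gamma\,\mathbf 1\{u\le w_i\},\qquad w\in[0,1]^d,
$$
where $i\in\{1,\dots,d\}$ and $u\in(0,1)$ is a dyadic rational. Its fat-shattering dimension is $d$ at scales up to $\gamma$, and zero at larger scales.

**Lemma 6.** Let $B$ be an integer with $1\le B\le\min\{T,d/(4\gamma^2)\}$. For every learner on $\mathcal F_{d,\gamma}$, some oblivious adversary forces $\mathrm{Abs}\ge B/8$ or $\mathrm{Err}\ge\gamma^2T/16$.

*Proof.* Draw $w$ uniformly. Let $x_{i,k}=(i,u_{i,k})$, where $u_{i,k}$ is the midpoint of the dyadic interval of length $2^{1-k}$ that contains $w_i$. Then $f_w(x_{i,k})=2\gamma b_{i,k}$, where $b_{i,k}$ is the $k$-th binary digit of $w_i$. The point $x_{i,k}$ depends only on the earlier digits.

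In the $k$-th block of $B$ rounds, present independent uniform draws from $\{x_{1,k},\dots,x_{d,k}\}$. Any one block can be declared clean, by taking $\mu$ uniform on its $d$ points and drawing the other blocks in advance. The joint law of $w$ and the observations does not depend on which block is clean.

Consider a round that presents $x_{i,k}$. Condition on $i$ and on all digits other than $b_{i,k}$. The available data depend on $b_{i,k}$ only through earlier responses at $x_{i,k}$. Their expected number is at most $B/d$, so the divergence between the two possible laws of the data is at most $2\gamma^2B/d\le1/2$.

By Pinsker's inequality, every guess of $b_{i,k}$ is wrong with probability at least $1/4$. Apply this to the guess $\mathbf 1\{\hat y_t>\gamma\}$, defined arbitrarily under abstention. The round contributes at least $\gamma^2(1/4-\mathbb E\alpha_t)$ to the error.

If some complete block has at least $B/8$ expected abstentions, declare it clean. Otherwise the error is at least $\gamma^2B\lfloor T/B\rfloor/8\ge\gamma^2T/16$. In either case, averaging yields a fixed $w$ and fixed injections with the same bound. ∎

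To obtain one class for all horizons, we use *disjoint unions*. Given classes on disjoint domains, each containing the zero function, extend all functions by zero and take the union. A shattered set must lie in a single domain, since some function is positive on all of it. At each scale, the dimension of the union is thus the supremum of the individual dimensions.

First take the union of $\mathcal F_{d,2^{-j}}$ over $j\ge1$. It has $\mathrm{fat}\le d$. For $d\le B\le T$, use the largest $\gamma=2^{-j}$ with $4\gamma^2B\le d$. Lemma 6 gives
$$
\mathrm{Abs}\ge B/8\qquad\text{or}\qquad\mathrm{Err}\ge dT/(256B).
$$
The choice $B=\lceil\sqrt{dT}\rceil$ proves the first lower bound in part 2.

Next take the union of $\mathcal F_{\lfloor2^{jp}\rfloor,2^{-j}}$ over $j\ge1$. It has $\mathrm{fat}(\gamma)\le\gamma^{-p}$. For large $T$, use the smallest $\gamma=2^{-j}$ with $\gamma\ge T^{-1/(p+4)}$, and set $d=\lfloor\gamma^{-p}\rfloor$ and $B=\lfloor d/(4\gamma^2)\rfloor\le T$. Both alternatives of Lemma 6 are then of order $T^{(p+2)/(p+4)}$. This completes part 2. ∎

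## Appendix E. Proof of Part 3

### E.1. The Ramsey theorem

Fix finitely many binary operation symbols. An *ordered algebra* is a finite linearly ordered set equipped with such operations, with no relation required between the order and the operations. An *embedding* is a strictly increasing map that commutes with the operations. A *subalgebra* is a subset closed under the operations.

We use the following case of the Ramsey theorem for finite models.

**Theorem 7 (Hubička and Nešetřil, 2019).** For all ordered algebras $\mathbf A,\mathbf B$ and every integer $q\ge1$, there is an ordered algebra $\mathbf C$ with the following property. For every $q$-coloring of the embeddings $\mathbf A\to\mathbf C$, there is an embedding $e:\mathbf B\to\mathbf C$ such that the maps $e\circ\varphi$, over all embeddings $\varphi:\mathbf A\to\mathbf B$, have the same color.

The published result allows partial operations. Filling in undefined values of $\mathbf C$ arbitrarily gives the form above.

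Call two tuples $a,a'$ of distinct elements of $\mathbf B$ *equivalent* if each enumerates a subalgebra and $a_s\mapsto a'_s$ is an isomorphism of ordered algebras.

**Corollary 8.** For every $\mathbf B$ and $q$, there is a $\mathbf C$ with the following property. For every $q$-coloring of the tuples of $\mathbf C$, some embedding $e:\mathbf B\to\mathbf C$ sends any two equivalent tuples to tuples of the same color.

*Proof.* List the tuples $a^1,\dots,a^r$ of distinct elements that enumerate subalgebras, and call those subalgebras $\mathbf A_1,\dots,\mathbf A_r$. Put $\mathbf C_0=\mathbf B$, obtain $\mathbf C_j$ by applying Theorem 7 to $(\mathbf A_j,\mathbf C_{j-1})$, and let $\mathbf C=\mathbf C_r$.

For $j=r,\dots,1$, color each embedding $\varphi$ of $\mathbf A_j$ into the current copy of $\mathbf C_j$ by the color of $\varphi(a^j)$. Then pass to a copy of $\mathbf C_{j-1}$ on which this color is constant. The last copy is the required one. ∎

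### E.2. The class

A *history* is a sequence $h=((i_1,b_1),\dots,(i_t,b_t))$ with $1\le t\le T$, distinct *tags* $i_s\in I=\{1,\dots,T^2\}$, and bits $b_s\in\{0,1\}$. Let $\Lambda$ be the set of histories whose last bit is one.

The algebra $\mathbf B$ has ground set $I\sqcup\Lambda$. An element of $I$ is its own tag, and an element of $\Lambda$ carries its last tag. Order the elements by tag, breaking ties arbitrarily.

Say that $x$ *can follow* $z\in\Lambda$ if either $x\in I$ is not among the tags of $z$, or $x\in\Lambda$ properly extends $z$. There are two families of operations.

- For $1\le k\le T$, let $F_k(z,x)$ be the prefix of $z$ that ends at its $k$-th bit equal to one. This applies when $z\in\Lambda$, the element $x$ can follow $z$, and that prefix exists.
- For $v\in\Lambda$, let $G_v(z,z')=v$. This applies when $z,z'\in\Lambda$ and neither is a prefix of the other.

In all remaining cases, an operation returns its first argument. In particular, $\Lambda$ is a subalgebra.

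Take $\mathbf C_T$ from Corollary 8 with $q=2^{2^T}$. Let $\mathcal F_T$ consist of the zero function on $\mathbf C_T$ and the indicators of $e(\Lambda)$, over all embeddings $e:\mathbf B\to\mathbf C_T$. Let $\mathcal F$ be the disjoint union of the classes $\mathcal F_T$ over all $T\ge2$.

**Lemma 9.** The VC dimension of $\mathcal F$ is at most two.

*Proof.* Among any three distinct elements of $\Lambda$, one is the value of an operation at the other two. Indeed, if they form a chain of prefixes $z\prec z'\prec z''$, then $z=F_k(z',z'')$ for some $k$. Otherwise two of them are incomparable, and an operation $G_v$ produces the third.

A shattered triple must lie in some $e(\Lambda)$, so it inherits this property. Every set $e'(\Lambda)$ is closed under the operations. Hence no function of the class equals one at the two arguments and zero at the third point. ∎

A history $h$ of length $t$ defines a tuple $x(h)=(x_1,\dots,x_t)$ in $\mathbf B$. Here $x_s=i_s$ if $b_s=0$, and $x_s$ is the prefix of $h$ of length $s$ if $b_s=1$.

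**Lemma 10.** If $h$ and $h'$ differ only in the last bit, then $x(h)$ and $x(h')$ are equivalent.

*Proof.* The elements of $\Lambda$ in $x(h)$ form a chain. So, on this tuple, every $G_v$ returns its first argument.

If $b_s=1$, then $x_{s'}$ can follow $x_s$ exactly when $s'>s$. Thus $F_k(x_s,x_{s'})$ is the entry at the position of the $k$-th one whenever
$$
s<s',\qquad b_s=1,\qquad k\le b_1+\dots+b_s,
$$
and it is $x_s$ otherwise.

The tuple therefore enumerates a subalgebra. Its operation tables, written in terms of positions, depend only on $b_1,\dots,b_{t-1}$. Its order depends only on the tags, which are distinct. ∎

### E.3. The adversary

Fix a learner, possibly randomized. Feed it covariates $x=(x_1,\dots,x_t)$ from $\mathbf C_T$ and responses $y\in\{0,1\}^{t-1}$, where $t\le T$. With expectations over its internal randomness, define
$$
\ell_0(x,y)=\mathbb E\bigl[\alpha_t+(1-\alpha_t)\hat y_t^2\bigr],\qquad
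\ell_1(x,y)=\mathbb E\bigl[(1-\alpha_t)(1-\hat y_t)^2\bigr].
$$
These are the losses in a clean round with target value zero and in an injected round with target value one. Since $a^2+(1-a)^2\ge1/2$, we have $\ell_0+\ell_1\ge1/2$.

Color $x$ by the set $\{y:\ell_0(x,y)\ge1/4\}$, and give the empty set to tuples longer than $T$. This uses at most $q$ colors. Take the embedding $e$ from Corollary 8. Before the game, the adversary fixes
$$
\mu=\text{the uniform law on }e(I),\qquad f=\mathbf 1_{e(\Lambda)},\qquad Y_t=f(X_t).
$$

In round $t$, it tosses a fair bit $b_t$.

- If $b_t=0$, the round is clean. Then $X_t=e(i_t)$ for a uniform tag $i_t$, which the adversary learns by seeing $X_t$.
- If $b_t=1$, it draws a uniform tag $i_t$ and injects $e(h)$, where $h=((i_s,b_s))_{s\le t}$. If some tag has repeated, it injects an arbitrary point instead.

The stream is independent of the learner's randomness, and the pairs $(i_t,b_t)$ are i.i.d. uniform. The first $t$ tags are distinct with probability at least $1-\binom T2/T^2\ge1/2$.

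Condition on distinct values of these tags and on $y=(b_1,\dots,b_{t-1})$, which is the vector of past responses. Let $x^0$ and $x^1$ be the covariate tuples that correspond to $b_t=0$ and $b_t=1$. By Lemma 10 and the choice of $e$, they have the same color.

There are two cases. Either $\ell_0(x^0,y)\ge1/4$, or $\ell_0(x^1,y)<1/4$ and hence $\ell_1(x^1,y)>1/4$. Since $b_t$ is fair, the conditional expected loss is at least $1/8$ in both cases. Each round therefore costs at least $1/16$, and $\mathcal R^{\rm ad}_T(\mathcal F)\ge T/16$.

Finally, a public sample of size $n$ amounts to $n$ initial clean rounds that are not charged. Use the component $\mathcal F_{n+T}$ and set $b_1=\dots=b_n=0$. The bound for one round holds for every value of the earlier bits, so the remaining $T$ rounds still cost at least $T/16$. ∎
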